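# Safeguarded Learned Optimization with Sampled Operators: The Exact Price of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguard makes a learned optimizer converge by replacing its bad updates. The Safe-L2O theorem of Heaton, Chen, Wang and Yin does this for an exactly evaluated averaged operator on $\mathbb R^n$, and it gives no rate. We give a safeguard that needs only random samples of a nonexpansive operator on a Hilbert space. The samples must be nonexpansive in mean square and have finite variance at one solution. For arbitrary learned updates, the iterates converge strongly to a solution with probability one. After $(1+o(1))k$ oracle calls, the expected residual is at most $(c+o(1))\sqrt{\log\log k/k}$, for any prescribed $c>\sqrt2\,\sigma$. Here $\sigma^2$ is the largest eigenvalue of the noise covariance at a solution. The constant $\sqrt2$ is the best dimension-free constant for any method whose iterates converge almost surely. Without that requirement, the iterated logarithm disappears. With exact evaluations, our rate is $1/k$ up to logarithms.

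---

Learning to optimize (L2O) trains an iterative solver on past instances of a problem. Such a solver can be very fast on similar instances and can diverge on others. Heaton et al. (2023) removed this risk with Safe-L2O. Their method tests each learned update against the residual of an averaged operator $T$ and applies $T$ when the test fails. Their main theorem says that the iterates converge to a fixed point of $T$.

Both the test and the fallback use exact values of $T$, which may cost a full pass through the data. Heaton et al. leave stochastic extensions to future work, as do Martin and Belgioioso (2026). We therefore ask:

> *If $T$ can only be sampled, can a safeguard still force convergence, and what is the best residual rate compatible with convergence?*

We answer both parts with a safeguard that has four properties.

1. The iterates converge almost surely, whatever the learned updates are.
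2. Every iterate obeys a residual bound with an optimal leading term.
3. An iteration costs $1+o(1)$ oracle calls on average.
4. A learned run that converges fast enough is left unchanged with high probability.

The difficulty is that the first two properties conflict. A fast method must respond to small residuals, and removing a small residual can require a long move. Noise imitates a small residual infinitely often, so a method that responds too readily never settles. For example, let $T_\xi(x)=x-\xi$ with centered noise $\xi$. Every point is a solution, but the sampled Safe-L2O fallback is a random walk.

**Review of Safeguards and Stochastic Methods.** Residual safeguards also appear in Themelis and Patrinos (2019) and Zhang, O'Donoghue and Boyd (2018). Recent versions are due to Bian and Li (2026) and Jia, Shehu and Yao (2026). Banert et al. (2024) constrain learned deviations from a classical method, and Martin and Belgioioso (2026) learn summable perturbations of the Krasnosel'skiĭ–Mann (KM) iteration. These works use exact oracles. Prémont-Schwarz et al. (2022) allow stochastic gradients in a guard that compares values of a smooth loss.

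For stochastic KM iterations, Bravo and Cominetti (2022) prove almost sure convergence, with last-iterate residual bounds of order about $k^{-1/6}$. Cortild, Cartis and Peypouquet (2026) dispense with uniformly bounded variance, and Colao and Foglia (2026) obtain strong convergence by anchoring.

A second line of work seeks residual $\varepsilon$ with few calls. Cai et al. (2022) use $O(\varepsilon^{-3})$ calls. Under various oracle assumptions, Chen and Luo (2024), Diakonikolas (2026) and Yoon and Loizou (2026) reach $\varepsilon^{-2}$ up to logarithms. The last of these also uses mean-square nonexpansiveness. To our knowledge, these faster methods are not known to have convergent iterates, and the cost of requiring convergence has not been determined.

**Our Contribution.** Theorem 2 extends the convergence guarantee of Safe-L2O, through a new safeguard, to sampled nonexpansive operators on Hilbert spaces. It also adds a rate. Theorem 3 shows that the leading term of this rate, including its constant, is optimal among all almost surely convergent methods.

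Several ingredients are borrowed. Our inner solver is restarted SARAH (Nguyen et al. 2017), which Beznosikov and Gasnikov (2022) analyzed for cocoercive operators. Our running residual estimate resembles that of ROOT-SGD (Li et al. 2022). Declining to fit below the noise level is the discrepancy principle of Morozov (1966). The lower bound adapts the sequential testing argument of Farrell (1964). An analogous iterated logarithm is known in model selection (Hannan and Quinn 1979; van der Pas and Grünwald 2018).

## Stochastic Fixed Point Methods

Let $\mathcal H$ be a separable real Hilbert space. Let $T_\xi:\mathcal H\to\mathcal H$ be a random operator, jointly measurable in $\xi$ and its argument. We may draw independent copies of $\xi$ and evaluate each copy at up to two points. Each evaluation is one *oracle call*.

**Assumption 1.** For all $x,y\in\mathcal H$,
$$\mathbb E\|T_\xi(x)-T_\xi(y)\|^2\le\|x-y\|^2 .$$
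For some $x^\star$, the vector $\zeta\triangleq x^\star-T_\xi(x^\star)$ has mean zero and finite second moment.

Then $T\triangleq\mathbb E\,T_\xi$ is nonexpansive and $x^\star\in\operatorname{fix}(T)$. Every exactly evaluated nonexpansive operator with a fixed point satisfies the assumption, so the setting of Safe-L2O is included.

Write $F_\xi\triangleq I-T_\xi$ and $F\triangleq I-T$. Expanding the square in Assumption 1 gives
$$\mathbb E\|F_\xi(x)-F_\xi(y)\|^2\le 2\langle F(x)-F(y),x-y\rangle. \tag{1}$$
Thus $F$ is monotone and $2$-Lipschitz, and any two fixed points give the same $\zeta$ almost surely. Let $P$ be the projection onto $\operatorname{fix}(T)$. We take $x^\star=P(x^1)$, where $x^1$ is the initial point, and set
$$D\triangleq\|x^1-x^\star\|,\qquad v^2\triangleq\mathbb E\|\zeta\|^2,\qquad \sigma^2\triangleq\sup_{\|u\|=1}\mathbb E\langle\zeta,u\rangle^2 .$$
Note that $\sigma\le v$, and that $\sigma=0$ implies $v=0$. By (1),
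$$V(x)\triangleq\mathbb E\|F_\xi(x)-\zeta\|^2\le2\|F(x)\|\operatorname{dist}(x,\operatorname{fix}(T)). \tag{2}$$

We use two classical results.

**Theorem 1.**

(a) (Browder 1967; Bauschke and Combettes 2017, Chapter 23.) For $\lambda>0$, the resolvent $(I+F/\lambda)^{-1}$ is nonexpansive on $\mathcal H$. For each $w$, we have $(I+F/\lambda)^{-1}(w)\to P(w)$ in norm as $\lambda\downarrow0$.

(b) (Law of the iterated logarithm; Ledoux and Talagrand 1991, Chapter 8.) Independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$ satisfy
$$\limsup_{n\to\infty}\frac{\|\zeta_1+\dots+\zeta_n\|}{\sqrt{n\log\log n}}=\sqrt2\,\sigma\quad\text{almost surely.}$$

## Safeguarded L2O Method with Sampled Operators

The method has a ratio $\theta\in(1,2]$, a displacement budget $\mu\ge0$, a slack $\beta>0$ and a switch $\kappa\in\{0,1\}$. Define
$$q(k)\triangleq1+\log k,\qquad \rho(k)\triangleq\sqrt{\frac{\log q(k)}{k}},\qquad \phi(k)\triangleq\frac{\kappa}{\sqrt k}+\frac{q(k)^9}{k}.$$
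Then $\rho(k)\sim\sqrt{\log\log k/k}$ and $\phi(k)=o(\rho(k))$.

The learned updates are *audited* at the times $n_1=1$ and $n_{j+1}=\lceil\theta n_j\rceil$. Write $q_j,\rho_j,\phi_j$ for the values at $n_j$. Audit $j$ uses the tolerance
$$\tau_j\triangleq c_j\rho_j+\beta\phi_j,$$
where $c_j\ge0$ is specified below. Its other parameters are
$$b_j\triangleq72\lceil n_j/q_j^2\rceil,\quad J_j\triangleq\lceil3q_j\rceil,\quad \lambda_j\triangleq\min\{1,q_j^2\phi_j\},\quad \lambda_j'\triangleq\min\{1,\phi_j/q_j\}.$$

Let $\operatorname{Diff}_j(x,y)$ be the average of $F_\xi(x)-F_\xi(y)$ over $b_j$ new samples. Let $\Pi_j$ be the projection onto the closed ball of radius $\tau_j$ about the origin, and put
$$h_j(u)\triangleq\Pi_j(u)+\lambda_j'u .$$

**Algorithm 1:** $\operatorname{Solve}_j(G_\xi,x)$

1. **repeat** $J_j$ times
2. $\quad u\leftarrow$ average of $G_\xi(x)$ over $b_j$ new samples
3. $\quad$ **repeat** $b_j$ times, each time with a new sample $\xi$
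4. $\qquad x'\leftarrow x-u/34,\quad u\leftarrow u+G_\xi(x')-G_\xi(x),\quad x\leftarrow x'$
5. **return** $x$

**Algorithm 2:** Audited L2O

1. $z,w,a\leftarrow x^1,\quad S\leftarrow0,\quad B\leftarrow\mu$
2. **for** $k=1,2,\dots$, with $j$ defined by $n_j\le k<n_{j+1}$
3. $\quad y^k\leftarrow T_{\Theta^k}(x^k)$
4. $\quad$ draw $\xi_k$ and set $S\leftarrow S+F_{\xi_k}(a)$
5. $\quad$ **if** $k\ne n_j$: set $x^{k+1}\leftarrow y^k$ if $\|y^k-z\|\le\beta\phi_j$, and $x^{k+1}\leftarrow x^k$ otherwise
6. $\quad$ **else**
7. $\qquad a'\leftarrow\operatorname{Solve}_j\big(F_\xi+\lambda_j(\cdot-w),\ w\big)$
8. $\qquad g\leftarrow S/k+\operatorname{Diff}_j(a',a),\quad a\leftarrow a',\quad S\leftarrow kg$
9. $\qquad$ **if** $\|g+\operatorname{Diff}_j(y^k,a)\|\le\tau_j$ and $\|y^k-z\|\le B$
10. $\qquad\quad x^{k+1}\leftarrow y^k,\quad w\leftarrow w+y^k-z,\quad B\leftarrow B-\|y^k-z\|$
11. $\qquad$ **else** $x^{k+1}\leftarrow\operatorname{Solve}_j\big(F_\xi-F_\xi(a)+g+h_j(\cdot-a),\ a\big)$
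12. $\qquad z\leftarrow x^{k+1}$

Line 3 applies the learned operator $T_{\Theta^k}$, which is an arbitrary measurable map. Between audits, Line 5 accepts any update close to the last audited point $z$. The vector $w$ accumulates the learned displacements accepted at audits.

Line 7 computes an anchor $a$ that converges, although its residual is too large for our purposes. Lines 4 and 8 maintain an estimate $g$ of $F(a)$ that uses almost all samples drawn so far. Line 9 tests the learned update.

The fallback in Line 11 reduces the residual to about $\tau_j$. It pulls toward $a$ with a force of size $\tau_j$, so noise smaller than $\tau_j$ cannot carry it far from the anchor.

**Assumption 2.** Each $c_j\ge0$ is determined before Line 9 of audit $j$, and one of the following holds.

(a) $\kappa=1$, $\ \sup_j\mathbb E c_j\le\bar c<\infty$, and $\liminf_j c_j>\sqrt2\,\sigma$ almost surely.

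(b) $\sigma=0$, $\ \kappa=0$, and $c_j=\bar c=0$ for all $j$.

Our main result follows. All proofs are in the appendix.

**Theorem 2.** Let Assumptions 1 and 2 hold. Algorithm 2 makes at most $k+O(k/\log k)$ oracle calls in its first $k$ iterations, and it has the following properties.

(i) *Convergence.* Almost surely, $\{x^k\}$ converges in norm to a point of $\operatorname{fix}(T)$.

(ii) *Rate.* For $n_j\le k<n_{j+1}$,
$$\mathbb E\|x^{k+1}-T(x^{k+1})\|\le\sqrt\theta\;\mathbb E[c_j]\,\rho(k)+C\phi(k).$$
The constant $C$ depends only on $\theta,\mu,\beta,\bar c$ and upper bounds for $D$ and $v$. This part does not require the condition on $\liminf_j c_j$.

(iii) *Good runs are preserved.* Let the $c_j$ be deterministic. Suppose the unguarded run $\hat x^1=x^1$, $\hat x^{k+1}=T_{\Theta^k}(\hat x^k)$ satisfies $\|\hat x^k-\hat x\|\le M\phi(k)$ for all $k$ and some $\hat x\in\operatorname{fix}(T)$. There is $M'=M'(M,\theta)$ such that, for each $\mu\ge M'$,
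$$\mathbb P\big(x^k=\hat x^k\text{ for all }k\big)\to1\quad\text{as }\beta\to\infty.$$
With exact evaluations, the two runs coincide whenever $\mu,\beta\ge M'$.

The leading term in (ii) does not depend on $\mu$ or $\beta$. Making room for good learned runs therefore affects only the lower-order term.

Table 1 gives three rules for $c_j$. In the second, $X_k$ is the vector added to $S$ in Line 4, and
$$\hat\sigma_j^2\triangleq\sup_{\|u\|=1}\frac1{n_j}\sum_{k\le n_j}\langle X_k,u\rangle^2 .$$
That rule needs no knowledge of $D$, $v$ or $\sigma$.

**Table 1.** Tolerance rules.

| Rule | Parameters | Bound on $\mathbb E\Vert x^k-T(x^k)\Vert$ |
|---|---|---|
| Known noise | $\kappa=1$, $c_j=c>\sqrt2\sigma$ | $(\sqrt\theta\,c+o(1))\,\rho(k)$ |
| Estimated noise | $\kappa=1$, $c_j=\sqrt2\hat\sigma_j+\eta$, $\eta>0$ | $(\sqrt\theta(\sqrt2\sigma+\eta)+o(1))\,\rho(k)$ |
| No noise at solutions ($\sigma=0$) | $\kappa=0$, $c_j=0$ | $O(q(k)^9/k)$ |

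**Corollary 1.** Under Assumption 1, each rule in Table 1 gives almost sure convergence in norm to a fixed point, with the listed bound. For the first and third rules, the bound is uniform over learned operators and over problems with bounded $D$ and $v$.

The leading constant can thus be made arbitrarily close to $\sqrt2\,\sigma$. To see that it cannot be lowered, let $K$ be the closed unit ball of $\mathbb R^d$. Fix $\sigma>0$ and consider the problems
$$T_\xi(x)=\operatorname{proj}_K(x)-\xi,\qquad \xi\sim\mathcal N(m,\sigma^2I_d),\qquad\|m\|\le1. \tag{3}$$
Each $T_\xi$ is averaged, and it is a gradient step on the smooth convex loss $\frac12\operatorname{dist}(x,K)^2+\langle\xi,x\rangle$. The fixed point set of $T$ is $K$ when $m=0$. Otherwise it is the single point $-m-m/\|m\|$. With $x^1=0$, Assumption 1 holds with $D\le2$ and $v=\sigma\sqrt d$.

**Theorem 3.** Let $\{N_k\}$ be nondecreasing integers with $N_k/k\to1$. Consider any method for (3) whose iterate $x^k$ is a measurable function of the first $N_k$ samples and an independent random seed. If $\{x^k\}$ converges almost surely when $m=0$, then
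$$\limsup_{k\to\infty}\ \sup_{\|m\|\le1}\frac{\mathbb E_m\|x^k-T(x^k)\|}{\sqrt{\log\log k/k}}\ \ge\ \Big(1-\frac1d\Big)\sqrt2\,\sigma .$$

**Remark 1.** With $\kappa=1$ and $c_j=0$, Theorem 2(ii) gives a uniform $O(k^{-1/2})$ bound. The iterated logarithm in Theorem 3 is therefore caused entirely by the demand that the iterates converge.

**Remark 2.** If Safe-L2O accepts every update of a run, then its steps decay geometrically and it converges geometrically to a fixed point. Since $\phi(k)\ge1/k$, such a run satisfies the hypothesis of Theorem 2(iii). That hypothesis also admits runs of infinite total length, which Safe-L2O must interrupt.

## Sampled Operator Selection

Assumption 1 covers minibatch versions of common methods. Suppose we minimize $\Psi+\ell$, where $\Psi$ is closed, convex and proper and $\ell=\mathbb E\,\ell_\xi$. Let each $\ell_\xi$ be convex with $L$-Lipschitz gradient. For $0<\alpha\le2/L$, the operator
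$$T_\xi=(I-\alpha\nabla\ell_\xi)\circ\operatorname{prox}_{\alpha\Psi}$$
is nonexpansive. Taking the proximal step first makes its mean the corresponding operator for $\ell$. Assumption 1 then holds if a minimizer exists and the unbiased sampled gradient has finite variance there.

For $p=\operatorname{prox}_{\alpha\Psi}(x)$, we have
$$x-T(x)\in\alpha\big(\partial\Psi(p)+\nabla\ell(p)\big).$$
Theorem 2 therefore gives convergence of $\operatorname{prox}_{\alpha\Psi}(x^k)$ to a minimizer, together with a bound on a subgradient. LASSO with sampled rows is one example.

## Conclusions

Arbitrary learned updates can be safeguarded using only samples of the fallback operator. Among almost surely convergent methods, the best dimension-free leading term for the expected residual is $\sigma\sqrt{2\log\log k/k}$, and our safeguard comes arbitrarily close to it.

This optimality is asymptotic and concerns the leading term. We have not optimized the term $q(k)^9/k$, and the parameters were chosen for the proofs rather than for practice. With exact evaluations, this term exceeds the optimal order $1/k$ (Park and Ryu 2022) by logarithmic factors. The upper bound also relies on evaluating one sample at two points.

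## References

- Banert, S.; Rudzusika, J.; Öktem, O.; and Adler, J. 2024. Accelerated forward-backward optimization using deep learning. *SIAM J. Optim.* 34(2).
- Bauschke, H.; and Combettes, P. 2017. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer.
- Beznosikov, A.; and Gasnikov, A. 2022. SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities. Preprint.
- Bian, W.; and Li, Z. 2026. A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems. arXiv:2609.28950.
- Bravo, M.; and Cominetti, R. 2022. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. arXiv:2208.04193.
- Browder, F. 1967. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.* 24.
- Cai, X.; Song, C.; Guzmán, C.; and Diakonikolas, J. 2022. Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. *NeurIPS*.
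- Chen, L.; and Luo, L. 2024. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR* 25(387).
- Colao, V.; and Foglia, K. R. 2026. On the convergence of HalpernSGD. arXiv:2601.18906.
- Cortild, D.; Cartis, C.; and Peypouquet, J. 2026. Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance. arXiv:2604.22581.
- Diakonikolas, J. 2026. Solving stochastic fixed-point equations with high probability. arXiv:2607.09097.
- Farrell, R. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- Hannan, E.; and Quinn, B. 1979. The determination of the order of an autoregression. *J. R. Stat. Soc. B* 41.
- Heaton, H.; Chen, X.; Wang, Z.; and Yin, W. 2023. Safeguarded learned convex optimization. *AAAI*. arXiv:2003.01880.
- Jia, Z.; Shehu, Y.; and Yao, Y. 2026. Anderson acceleration of the proximal point method: The exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643.
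- Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.
- Li, C. J.; Mou, W.; Wainwright, M.; and Jordan, M. 2022. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*.
- Martin, A.; and Belgioioso, G. 2026. Learning to accelerate Krasnosel'skii-Mann fixed-point iterations with guarantees. arXiv:2601.07665.
- Morozov, V. 1966. On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.* 7.
- Nguyen, L.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Park, J.; and Ryu, E. 2022. Exact optimal accelerated complexity for fixed-point iterations. *ICML*.
- Prémont-Schwarz, I.; Vítků, J.; and Feyereisl, J. 2022. A simple guard for learned optimizers. arXiv:2201.12426.
- Themelis, A.; and Patrinos, P. 2019. SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators. arXiv:1609.06955.
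- van der Pas, S.; and Grünwald, P. 2018. Almost the best of three worlds: Risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica* 28.
- Yoon, T.; and Loizou, N. 2026. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033.
- Zhang, J.; O'Donoghue, B.; and Boyd, S. 2018. Globally convergent type-I Anderson acceleration for non-smooth fixed-point iterations. arXiv:1808.03971.

## Appendix: Proofs

We prove four lemmas, followed by the main theorem, its corollary and the lower bound.

Let $a_j,g_j,w_j,z_j$ be the values after audit $j$, with $a_0=w_0=z_0=x^1$ and $n_0=0$. For the analysis, we imagine that the test statistic and the fallback are computed at every audit, even when they are not used. This does not change the law of the iterates. Let $f_j$ denote the fallback point at audit $j$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\theta$, $\mu$ and upper bounds for $D$ and $v$, unless stated otherwise. Since $\theta n_j\le n_{j+1}\le2n_j$, we have
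$$j\lesssim q_j,\qquad \sum_j\big(q_j^{-2}+\rho_j+q_j^3\phi_j\big)\lesssim1,\qquad \tfrac12\phi_j\le\phi(k)\le2^9\phi_j\ \ \text{for }n_j\le k\le2n_j. \tag{4}$$
The sequence $q_j^2\phi_j$ is bounded, and $v=0$ whenever $\kappa=0$. Hence
$$\frac1{n_j}\le\frac{\phi_j}{q_j^9},\qquad \frac{v^2}{n_j}\lesssim\phi_j^2,\qquad \lambda_j\asymp q_j^2\phi_j,\qquad \lambda_j'\asymp\frac{\phi_j}{q_j}, \tag{5}$$
$$\frac1{b_j}\le\frac{q_j^2}{n_j},\qquad 2^{-J_j}\le n_j^{-2},\qquad b_j\lambda_j\ge b_j\lambda_j'\ge72,\qquad b_j\lambda_j'\gtrsim q_j^6. \tag{6}$$

**Lemma 1.** Let $G_\xi$ be square integrable with mean $G$. Suppose that, for all $x,y$,
$$\mathbb E\|G_\xi(x)-G_\xi(y)\|^2\le4\langle G(x)-G(y),x-y\rangle. \tag{7}$$
Suppose also that $G$ is $\lambda$-strongly monotone, where $72/b_j\le\lambda\le1$. Let $p$ be its unique zero, and put $s^2=\mathbb E\|G_\xi(p)\|^2$. Then $x^+=\operatorname{Solve}_j(G_\xi,x)$ satisfies
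$$\mathbb E\|G(x^+)\|^2\le n_j^{-2}\|G(x)\|^2+9s^2/b_j .$$

*Proof.* Write $b=b_j$. Consider one outer round started at a given point $x_0$, with inner iterates $(x_t,u_t)$. Strong monotonicity gives $\|x_0-p\|\le\|G(x_0)\|/\lambda$. So (7) yields
$$\epsilon^2\triangleq\mathbb E\|u_0-G(x_0)\|^2\le\frac{2s^2+8\langle G(x_0),x_0-p\rangle}{b}\le\frac{2s^2}b+\frac{\|G(x_0)\|^2}9 .$$

Let $A_t=\langle G(x_{t+1})-G(x_t),x_{t+1}-x_t\rangle$. Since $u_t=-34(x_{t+1}-x_t)$, expanding the square and using (7) gives
$$\mathbb E\|u_{t+1}\|^2\le\mathbb E\|u_t\|^2-(68-4)\,\mathbb EA_t .$$
Thus $\sum_t\mathbb EA_t\le\mathbb E\|u_0\|^2/64$. Also $A_t\ge\lambda\|u_t\|^2/34^2$, so
$$\mathbb E\|u_b\|^2\le(1-\lambda/19)^b\,\mathbb E\|u_0\|^2\le\mathbb E\|u_0\|^2/16 .$$

The sequence $u_t-G(x_t)$ is a martingale whose increments have second moment at most $4\mathbb EA_t$. Hence
$$\mathbb E\|u_b-G(x_b)\|^2\le\epsilon^2+\mathbb E\|u_0\|^2/16 .$$
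Since $\mathbb E\|u_0\|^2=\|G(x_0)\|^2+\epsilon^2$, we obtain
$$\mathbb E\|G(x_b)\|^2\le\tfrac14\mathbb E\|u_0\|^2+2\epsilon^2\le\tfrac12\|G(x_0)\|^2+\frac{9s^2}{2b}.$$
Iterating over the $J_j$ rounds proves the claim. ∎

Conditionally on the past, Lemma 1 applies to Lines 7 and 11. Indeed, up to a term constant in $x$, each operator is the sum of $F_\xi$ and at most two firmly nonexpansive maps. So (7) follows from (1) and the inequality
$$\|u_1+u_2+u_3\|^2\le2\|u_1\|^2+4\|u_2\|^2+4\|u_3\|^2 .$$

**Lemma 2.** The sequence $\{w_j\}$ has a limit $w_\infty$, and $a_j\to P(w_\infty)$ almost surely. Moreover, for $j\ge1$,
$$\mathbb E\|a_j-x^\star\|^2\lesssim1,\qquad \mathbb E\|F(a_j)\|^2\lesssim q_j^4\phi_j^2,\qquad \mathbb E\big[V(a_{j-1})+V(a_j)\big]\lesssim q_j^2\phi_j .$$

*Proof.* The budget ensures $\sum_j\|w_j-w_{j-1}\|\le\mu$. So $w_j$ converges, and $\|w_j-x^\star\|\le R\triangleq D+\mu$.

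The zero of $G=F+\lambda_j(\cdot-w_{j-1})$ is $p_j=(I+F/\lambda_j)^{-1}(w_{j-1})$. Monotonicity gives $\langle w_{j-1}-p_j,p_j-x^\star\rangle\ge0$, and hence
$$\|w_{j-1}-p_j\|^2+\|p_j-x^\star\|^2\le R^2 .$$
In particular, $\|F(p_j)\|\le\lambda_jR$. By (2), the vector $G_\xi(p_j)=F_\xi(p_j)-F(p_j)$ has second moment at most $2v^2+4\lambda_jR^2$. Also $\|G(w_{j-1})\|\le2R$. Lemma 1, (5) and (6) now give
$$\mathbb E\|G(a_j)\|^2\lesssim n_j^{-2}+(v^2+\lambda_j)\,q_j^2/n_j\lesssim q_j^2\phi_j^2 .$$
By strong monotonicity,
$$\mathbb E\|a_j-p_j\|^2\lesssim q_j^2\phi_j^2/\lambda_j^2\lesssim q_j^{-2}. \tag{8}$$

This proves the first moment bound. The second follows from $F(a_j)=G(a_j)-\lambda_j(a_j-w_{j-1})$. The third follows from (2), the Cauchy–Schwarz inequality, (4) and $V(a_0)\le4D^2$.

By (4) and (8), $\sum_j\|a_j-p_j\|^2<\infty$ almost surely. Finally, $p_j$ lies within $\|w_{j-1}-w_\infty\|$ of $(I+F/\lambda_j)^{-1}(w_\infty)$, which tends to $P(w_\infty)$ by Theorem 1(a). ∎

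Next we show that the error of the running estimate is essentially an average of independent vectors. Define
$$e_j\triangleq g_j-F(a_j),\qquad \zeta_k\triangleq F_{\xi_k}(x^\star),\qquad \bar\zeta_j\triangleq\frac1{n_j}\sum_{k\le n_j}\zeta_k .$$

**Lemma 3.** We have $\mathbb E\|e_j-\bar\zeta_j\|^2\lesssim\phi_j^2/q_j^4$ and $\mathbb E\|e_j\|^2\lesssim\phi_j^2$.

*Proof.* With $e_0=0$, Lines 4 and 8 give
$$\begin{aligned}n_je_j=n_{j-1}e_{j-1}&+\sum_{n_{j-1}<k\le n_j}\big[F_{\xi_k}(a_{j-1})-F(a_{j-1})\big]\\&+n_j\big[\operatorname{Diff}_j(a_j,a_{j-1})-F(a_j)+F(a_{j-1})\big].\end{aligned}$$
Subtract $\zeta_k$ from the $k$th summand. The result has conditional mean zero and conditional second moment at most $V(a_{j-1})$. The last bracket also has conditional mean zero, with conditional second moment at most $2(V(a_j)+V(a_{j-1}))/b_j$.

Orthogonality of martingale differences and Lemma 2 yield
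$$n_j^2\,\mathbb E\|e_j-\bar\zeta_j\|^2\lesssim\sum_{i\le j}n_iq_i^4\phi_i\lesssim n_jq_j^5\phi_j .$$
Here we used that $n_i\phi_i$ increases and that $j\lesssim q_j$. The first claim follows from (5). The second follows from the first and $\mathbb E\|\bar\zeta_j\|^2=v^2/n_j$. ∎

**Lemma 4.** The fallback points satisfy
$$\mathbb E\big(\|F(f_j)\|-\tau_j\big)_+\lesssim\phi_j,\qquad \mathbb E\|f_j-a_j\|\lesssim q_j .$$
These bounds do not use the condition on $\liminf_j c_j$. Under the whole of Assumption 2, we also have $f_j\to P(w_\infty)$ almost surely.

*Proof.* We bound the error of the inner solver (Step 1), deduce the moment bounds (Step 2), and then prove convergence (Step 3).

**Step 1.** The operator in Line 11 has conditional mean
$$G(x)=F(x)+e_j+h_j(x-a_j).$$
It is $\lambda_j'$-strongly monotone, and $G(a_j)=g_j$. Its zero $p$ therefore satisfies $\|p-a_j\|\le\|g_j\|/\lambda_j'$. The vector $G_\xi(p)$ is the centered version of $F_\xi(p)-F_\xi(a_j)$. By (1) and the monotonicity of $h_j$, its second moment is at most
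$$2\langle G(p)-G(a_j),p-a_j\rangle\le2\|g_j\|^2/\lambda_j' .$$
Put $r_j=G(f_j)$. Lemmas 2 and 3 give $\mathbb E\|g_j\|^2\lesssim q_j^4\phi_j^2$. So Lemma 1 and (6) imply
$$\mathbb E\|r_j\|^2\le\Big(\frac1{n_j^2}+\frac{18}{b_j\lambda_j'}\Big)\mathbb E\|g_j\|^2\lesssim\frac{\phi_j^2}{q_j^2}. \tag{9}$$

**Step 2.** Set
$$\epsilon_j=\|e_j\|+\|r_j\|,\qquad t_j=\|f_j-a_j\|,\qquad \delta_j=\|a_j-P(a_j)\| .$$
The vector $h_j(f_j-a_j)$ is a nonnegative multiple of $f_j-a_j$, and its norm is $H_j=\min\{t_j,\tau_j\}+\lambda_j't_j$. Substitute $F(f_j)=r_j-e_j-h_j(f_j-a_j)$ into the monotonicity inequality $\langle F(f_j),f_j-P(a_j)\rangle\ge0$. This gives
$$H_j(t_j-\delta_j)\le\epsilon_j(t_j+\delta_j). \tag{10}$$
If $t_j>3\delta_j$, then (10) implies $\lambda_j't_j\le H_j\le2\epsilon_j$. In every case, therefore,
$$t_j\le3\delta_j+2\epsilon_j/\lambda_j',\qquad \|F(f_j)\|\le\epsilon_j+H_j\le\tau_j+3\epsilon_j+3\lambda_j'\delta_j .$$
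Since $\mathbb E\delta_j\lesssim1$ and $\mathbb E\epsilon_j\lesssim\phi_j$, both moment bounds follow from (5).

**Step 3.** By Lemma 3, (9) and (4), the series
$$\sum_j\frac{\|e_j-\bar\zeta_j\|^2+\|r_j\|^2}{\phi_j^2}$$
has finite expectation. Hence $\epsilon_j\le\|\bar\zeta_j\|+o(\phi_j)$ almost surely.

Under Assumption 2(a), Theorem 1(b) provides a random $\alpha\in[\frac12,1)$ such that $\|\bar\zeta_j\|\le\alpha c_j\rho_j$ for all large $j$. Under Assumption 2(b) the same holds, because $\bar\zeta_j=0$. Thus $\epsilon_j\le\alpha\tau_j$ for all large $j$.

For such $j$, suppose $t_j>\max\{\tau_j,\delta_j\}$. Then $H_j\ge\tau_j$, and (10) gives $t_j-\delta_j\le\alpha(t_j+\delta_j)$. Consequently, for all large $j$,
$$t_j\le\max\Big\{\tau_j,\ \frac{1+\alpha}{1-\alpha}\,\delta_j\Big\}.$$
Lemma 2 gives $\delta_j\to0$. Also $\tau_j\to0$ almost surely, because $\sum_j\mathbb E\tau_j<\infty$. So $f_j-a_j\to0$, and Lemma 2 finishes the proof. ∎

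**Proof of Theorem 2.** We count oracle calls (Step 1), analyze the test (Step 2), and then prove (ii), (i) and (iii) (Steps 3–5). In Steps 2 and 3, constants may also depend on $\beta$ and $\bar c$.

**Step 1.** Line 4 makes one call per iteration. Audit $j$ makes $O(J_jb_j)=O(n_j/q_j)$ calls. Since the $n_j$ grow geometrically, the audits with $n_j\le\sqrt k$ cost $O(\sqrt k)$ in total. Those with $\sqrt k<n_j\le k$ cost $O(k/\log k)$.

**Step 2.** An acceptance leaves $z-w$ unchanged, and a rejection at audit $i$ resets it to $f_i-w_{i-1}$. Therefore
$$z_j-w_j=\begin{cases}f_i-w_{i-1}&\text{if }i\le j\text{ is the latest rejection},\\0&\text{if there has been no rejection}.\end{cases} \tag{11}$$
By Lemmas 2 and 4,
$$\mathbb E\|z_j-w_j\|\le\sum_{i\le j}\mathbb E\|f_i-w_{i-1}\|\lesssim q_j^2 .$$

Fix audit $j$, write $y=y^{n_j}$, and let $\mathcal A$ be the event that $y$ is accepted. Condition on everything before Line 9, and define
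$$Z=\big(\|F(y)\|-\tau_j-\|e_j\|\big)_+,\qquad W=\tau_j+\|e_j\|+\|F(a_j)\|,$$
$$Q=\frac2{b_j}\big(\mu+\|z_{j-1}-w_{j-1}\|+\|w_{j-1}-a_j\|\big).$$
Then $\mathbb EQ\lesssim q_j^4/n_j$. We also have $\mathbb EW\lesssim q_j^2\phi_j$, since either $c_j=0$ or $\rho_j\le q_j\phi_j$.

The tested vector is $F(y)+e_j+\Delta$, where $\Delta$ is the centered error of $\operatorname{Diff}_j(y,a_j)$. Acceptance requires both $\|y-z_{j-1}\|\le\mu$ and $\|\Delta\|\ge Z$. When the first condition holds, (1) bounds the conditional second moment of $\Delta$ by
$$\frac2{b_j}\|y-a_j\|\big(\|F(y)\|+\|F(a_j)\|\big)\le Q(Z+W).$$
For $Z>0$, Chebyshev's inequality then gives
$$Z\,\mathbb P(\mathcal A\mid\text{past})\le\min\{Z,\ Q+QW/Z\}\le Q+\sqrt{QW}.$$
Taking expectations and using (5), we obtain
$$\mathbb E[Z\mathbf 1_{\mathcal A}]\lesssim q_j^4/n_j+\sqrt{q_j^6\phi_j/n_j}\lesssim\phi_j . \tag{12}$$

**Step 3.** Whether audit $j$ accepts or rejects,
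$$\|F(z_j)\|\le\tau_j+\|e_j\|+Z\mathbf 1_{\mathcal A}+\big(\|F(f_j)\|-\tau_j\big)_+ .$$
For $n_j\le k<n_{j+1}$, Lines 5 and 12 ensure $\|x^{k+1}-z_j\|\le\beta\phi_j$. Since $F$ is $2$-Lipschitz, Lemmas 3 and 4 and (12) give
$$\mathbb E\|F(x^{k+1})\|\le\mathbb E[c_j]\,\rho_j+C\phi_j .$$
We have $k<\theta n_j$, so $\rho_j\le\sqrt\theta\,\rho(k)$. Together with (4), this proves (ii).

**Step 4.** By Lemma 4, $f_j-w_{j-1}$ converges almost surely. By (11), so does $z_j-w_j$, whether there are finitely or infinitely many rejections. Hence $z_j$ converges. Since $\phi_j\to0$, the whole sequence $\{x^k\}$ converges to the same limit $x^\infty$. Fatou's lemma and (ii) give $\mathbb E\|F(x^\infty)\|=0$, which proves (i).

**Step 5.** Here constants may depend on $M$, but not on $\beta$. Put
$$M_1=2^9M,\qquad M'=M\phi_1+2M_1\sum_j\phi_j ,$$
where for this definition we take $\kappa=1$, which only enlarges $M'$. Note that $M'\ge2M_1$.

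By (4), $\|\hat x^{k+1}-\hat x\|\le M_1\phi_j$ for $n_j\le k<n_{j+1}$. If $\mu,\beta\ge M'$, the unguarded run therefore satisfies the distance conditions in Lines 5 and 9. The two runs can first differ only through a failed residual test.

Let $\hat\Delta_j$ be the centered error of $\operatorname{Diff}_j(\hat x^{n_j+1},a_j)$, computed with the samples of Line 9. By (2) and Lemma 2,
$$\mathbb E\|\hat\Delta_j\|^2\le\frac2{b_j}\big(V(\hat x^{n_j+1})+\mathbb EV(a_j)\big)\lesssim\frac{q_j^4\phi_j}{n_j}\le\frac{\phi_j^2}{q_j^5}.$$
Define
$$U_1=\sup_j\frac{(\|\bar\zeta_j\|-c_j\rho_j)_+}{\phi_j},\qquad U_2=\sup_j\frac{\|e_j-\bar\zeta_j+\hat\Delta_j\|}{\phi_j}.$$
By Theorem 1(b), $U_1$ is almost surely finite, and its law does not depend on $\beta$. By Lemma 3 and (4), $\mathbb EU_2^2\lesssim1$ uniformly in $\beta$.

While the runs agree, the vector tested at audit $j$ has norm at most
$$c_j\rho_j+(2M_1+U_1+U_2)\phi_j .$$
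So they agree forever on the event $\{2M_1+U_1+U_2\le\beta\}$, whose probability tends to one as $\beta\to\infty$. With exact evaluations, $U_1=U_2=0$. This proves (iii). ∎

**Proof of Corollary 1.** The first and third rules satisfy Assumption 2 by definition.

For the second rule, define $\tilde\sigma_j$ like $\hat\sigma_j$, with $\zeta_k$ in place of $X_k$. The Hilbert–Schmidt norm of $\zeta\otimes\zeta$ is $\|\zeta\|^2$, which is integrable. The law of large numbers in the space of Hilbert–Schmidt operators therefore gives $\tilde\sigma_j^2\to\sigma^2$ almost surely and in $L^1$.

By Minkowski's inequality and Lemma 2, whose constants do not depend on the $c_j$,
$$\mathbb E|\hat\sigma_j-\tilde\sigma_j|^2\le\frac1{n_j}\sum_{k\le n_j}\mathbb E\|X_k-\zeta_k\|^2\lesssim\frac1{n_j}\sum_{i\le j}n_iq_i^2\phi_i\lesssim q_j^3\phi_j .$$
This is summable by (4). Hence $c_j\to\sqrt2\,\sigma+\eta$ almost surely and in $L^1$. Assumption 2(a) holds, and Theorem 2 applies. ∎

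**Proof of Theorem 3.** We reduce the residual to a bounded statistic (Step 1), show that a fast method must often change this statistic late (Step 2), and transfer these changes to the case $m=0$ (Step 3).

**Step 1.** For a unit vector $u$, define the continuous function
$$\psi_u(x)=1-\frac{\langle x,u\rangle^2}{\max\{1,\|x\|^2\}}\in[0,1].$$
If $m=\gamma u$ with $\gamma>0$, then $F(x)=x-\operatorname{proj}_K(x)+\gamma u$. On $K$ this vector has norm $\gamma$. Outside $K$, its component orthogonal to $x$ has norm $\gamma\sqrt{\psi_u(x)}$. In both cases,
$$\|F(x)\|\ge\gamma\,\psi_u(x). \tag{13}$$

Let $\mathbb P_0$ denote the law for $m=0$, and let $x^\infty$ be the limit of the iterates under it. The functions $1-\psi_u$ sum to at most one over an orthonormal basis. We can therefore fix $u$ with $\mathbb E_0\psi_u(x^\infty)\ge1-1/d$. Put $Y_k=\psi_u(x^k)$ and $Y_\infty=\psi_u(x^\infty)$.

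Fix $\alpha\in(0,1)$, and set
$$k_i=i!,\qquad t_i=\sqrt{2\alpha\log i},\qquad \gamma_i=\sigma t_i/\sqrt{N_{k_i}} .$$
For large $i$ we have $\gamma_i\le1$. Let $\mathbb P_i$ denote the law for $m=\gamma_iu$. Since $\gamma_i/\rho(k_i)\to\sigma\sqrt{2\alpha}$ and $\alpha$ is arbitrary, (13) shows that it suffices to prove
$$\limsup_{i\to\infty}\mathbb E_iY_{k_i}\ge\mathbb E_0Y_\infty . \tag{14}$$

**Step 2.** Suppose instead that $\mathbb E_iY_{k_i}\le\mathbb E_0Y_\infty-5\varepsilon$ for some $\varepsilon>0$ and all large $i$. For an index $k_*$, define
$$\nu=\inf\{k>k_*:\ |Y_k-Y_{k_*}|>\varepsilon\}.$$
Almost sure convergence lets us choose $k_*$ so that
$$\mathbb P_0(\nu<\infty)\le\varepsilon,\qquad \mathbb E_0Y_{k_*}\ge\mathbb E_0Y_\infty-\varepsilon .$$

The events $\mathcal E_i=\{k_{i-1}<\nu\le k_i\}$ are disjoint. Since $0\le Y_k\le1$, for large $i$ we have
$$\mathbb E_iY_{k_i}\ge\mathbb E_iY_{k_*}-\varepsilon-\mathbb P_i(\nu\le k_{i-1})-\mathbb P_i(\mathcal E_i).$$

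Restricted to the seed and the first $N_{k_{i-1}}$ samples, $\mathbb P_i$ and $\mathbb P_0$ have relative entropy
$$\frac{N_{k_{i-1}}\gamma_i^2}{2\sigma^2}=O\Big(\frac{\log i}i\Big).$$
By Pinsker's inequality, their total variation distance there tends to zero. It follows that
$$\mathbb E_iY_{k_i}\ge\mathbb E_0Y_\infty-3\varepsilon-o(1)-\mathbb P_i(\mathcal E_i).$$
Hence $\mathbb P_i(\mathcal E_i)\ge\varepsilon$ for all large $i$.

**Step 3.** The event $\mathcal E_i$ depends only on the seed and the first $N_{k_i}$ samples. On these variables,
$$\frac{d\mathbb P_0}{d\mathbb P_i}=\exp\big(-t_iZ_i-t_i^2/2\big),$$
where $Z_i$ is standard normal under $\mathbb P_i$. Choose a constant $s$ with $\mathbb P_i(Z_i>s)\le\varepsilon/2$. For large $i$,
$$\mathbb P_0(\mathcal E_i)\ge\frac\varepsilon2\exp\big(-st_i-t_i^2/2\big)=i^{-\alpha+o(1)} .$$
Since $\alpha<1$, these probabilities have infinite sum. This contradicts the disjointness of the $\mathcal E_i$ and proves (14). ∎
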